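# What Is the Discrepancy Radius Worth? Radius-Free Supports for Open-Set Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-set domain generalization (OSDG), the spiked supports of AdaSpike are tuned to a radius that bounds the shift of a class's second moment. We ask how much is lost when this radius is unknown. We use the model behind those supports: worst-case false rejection under second-moment constraints, traded against volume in a $d$-dimensional tangent space.

For a source spectrum with condition number $\kappa$, one explicit non-convex support meets the tuned guarantee at all radii at once. It needs at most $1+J$ times the tuned volume, where $J\le\sqrt{d/16\pi}\,\log\kappa$ is an explicit function of the spectrum. At equal volume, with 512-dimensional features and $\kappa\le10^6$, the guarantee worsens by a factor below $1.016$.

Our lower bounds apply when the relevant false-rejection guarantees are below one. Every measurable region needs a volume factor $J-O(d^{1/3}(\log\kappa+\sqrt{\log d}))$, so the leading constant is sharp for power-law spectra, among others. On power-law spectra, convex regions need a factor $e^{\Omega(d)}$. If the unitarily invariant norm that measures the shift is also unknown, the worst-case factor over spectra with $\kappa\le2$ is $e^{\Theta(d^{1/3})}$.

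## 1 Introduction

An OSDG predictor must accept known classes in a domain it has never seen, while leaving little room for unknown classes. AdaSpike (Anonymous, 2026) balances these goals by assuming that the true second moment of each class lies within nuclear distance $\varepsilon$ of its source estimate. The resulting support is an ellipsoid that keeps the $k$ leading source eigenvalues and raises the rest to a common floor. The radius $\varepsilon$ determines both $k$ and the floor.

This radius is hard to obtain. AdaSpike's theory assumes a uniform bound on cross-domain variation and adds a sampling term. Its implementation substitutes the largest discrepancy among a few source domains and drops the sampling term. We therefore ask: *how much better can a support be if the radius is known than if it is not?*

The answer depends on convexity. A convex support can gain an arbitrarily large factor from the radius, which confirms AdaSpike's premise that a single $k$ cannot serve all shifts. In high dimension, a general support gains almost nothing, because each test sample can choose its own $k$.

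Our contributions are the following. The lower bounds concern tangent volume and require the relevant guarantees to be below one.

- We construct a radius-free support and prove a lower bound for all measurable regions. The two volumes agree up to an additive term, which is of lower order for power-law spectra (Theorem 1).
- We show that convex supports can need exponentially more volume, even with only two candidate radii (Theorem 2).
- We show that also not knowing the norm has a worst-case price $e^{\Theta(d^{1/3})}$ for condition number at most 2 (Theorem 3).
- We recover AdaSpike's open-set risk bound on the sphere, up to an explicit factor, at every valid radius above a chosen minimum. This uses its density assumption on unknowns and no bound on the shift (Theorem 4).

## 2 Theoretical Analysis

**Problem Setup.** Features lie on $\mathbb S^d$, with $d\ge2$. The logarithmic map at a class prototype sends them to $\mathbb R^d$. Until Theorem 4 we consider one class and use the eigenbasis of its source second moment,
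$$\widehat T=\operatorname{diag}(\gamma_1,\dots,\gamma_d),\qquad \gamma_1\ge\dots\ge\gamma_d\ge0 .$$
Write $|A|$ for Lebesgue volume, $\omega$ for the volume of the unit ball, and $V_\rho=\omega\rho^{d/2}$. The letters $c,C$ denote positive absolute constants, except where $c$ indexes classes.

**Definition 1 (Uncertainty Set and Shape).** An uncertainty set $\mathcal T$ is a compact convex set of positive semidefinite matrices that contains a positive definite one. Let $T^\star$ be its unique element of largest determinant. Its *scale* is $g(\mathcal T)=\det(T^\star)^{1/d}$ and its *shape* is $M(\mathcal T)=T^\star/g(\mathcal T)$. The worst-case false rejection of a Borel set $A$ is
$$\mathrm{FR}(A,\mathcal T)=\sup\{\Pr(X\notin A):\ \mathbb E XX^\top\in\mathcal T\}.$$

**Proposition 1 (Oracle Support).** *The ellipsoid $\{x:x^\top M(\mathcal T)^{-1}x<\rho\}$ has volume $V_\rho$ and false rejection at most $dg(\mathcal T)/\rho$. If this number is below one, no Borel set of smaller volume has the same guarantee.*

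This follows from classical Chebyshev duality (Marshall & Olkin, 1960) and serves as our benchmark.

For the nuclear ball $\mathcal T(\varepsilon)=\{T\succeq0:\|T-\widehat T\|_*\le\varepsilon\}$, the oracle is AdaSpike's spiked support:
$$T^\star=\operatorname{diag}(\max\{\gamma_j,\tau\}),\qquad \sum_j(\tau-\gamma_j)_+=\varepsilon. \tag{1}$$
We take the floor $\tau=\gamma_d$ when $\varepsilon=0$. Write $g(\varepsilon)$ for the scale, $M_\tau$ for the shape, and $k(\tau)=\#\{j:\gamma_j>\tau\}$.

**Definition 2 (Price of Adaptation).** A Borel set $A$ is *$\rho$-adaptive* to a family $\mathfrak F$ of uncertainty sets if
$$\mathrm{FR}(A,\mathcal T)\le dg(\mathcal T)/\rho\qquad\text{for all }\mathcal T\in\mathfrak F .$$
The *price* $\Pi_\rho(\mathfrak F)$ is the infimum of $|A|/V_\rho$ over such sets.

Thus one region must match every oracle, including the strong guarantees available under small shift.

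A volume factor $\Pi$ corresponds to an error factor $\Pi^{2/d}$. Our constructions work for all $\rho$, so lowering the threshold converts the first into the second. Conversely, suppose a region of volume $V_\rho$ has guarantees $\theta$ times the oracle's. It is then $(\rho/\theta)$-adaptive, so $\theta\ge\Pi_{\rho/\theta}^{2/d}$.

**Theorem 1 (Price of an Unknown Radius).** *Let $\mathfrak F=\{\mathcal T(\varepsilon):\varepsilon_0\le\varepsilon\le\varepsilon_1\}$, with floors $0<\tau_0<\tau_1$, and put $L=\log(\tau_1/\tau_0)$. Define*
$$s(x)=\min_{\tau_0\le\tau\le\tau_1}x^\top M_\tau^{-1}x,\qquad 
J=\int_{\tau_0}^{\tau_1}\sqrt{\frac{k(\tau)\,(d-k(\tau))}{4\pi d}}\;\frac{d\tau}{\tau}\ \le\ L\sqrt{\frac d{16\pi}} . \tag{2}$$

*(a) For every $\rho>0$, the set $\{s<\rho\}$ is $\rho$-adaptive to $\mathfrak F$ and has volume at most $(1+J)V_\rho$. If $\tau_1\ge\gamma_1$, it is $\rho$-adaptive to all radii $\varepsilon\ge\varepsilon_0$.*

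*(b) If $\rho>dg(\varepsilon_1)$, then*
$$J-Cd^{1/3}\big(L+\sqrt{\log d}\big)\ \le\ \Pi_\rho(\mathfrak F)\ \le\ 1+J .$$

When $\widehat T\succ0$, the choice $[\tau_0,\tau_1]=[\gamma_d,\gamma_1]$ covers every radius, and $L=\log\kappa$ with $\kappa=\gamma_1/\gamma_d$. A singular $\widehat T$ requires $\varepsilon_0>0$.

The lower bound is the harder part. An adaptive region need not contain the oracle ellipsoids, so computing the volume of their union does not suffice.

**Theorem 2 (Price of Convexity).** *In the setting of Theorem 1, let $\rho>dg(\varepsilon_1)$ and $v_j=\log\big((M_{\tau_1})_{jj}/(M_{\tau_0})_{jj}\big)$. Every convex Borel set that is $\rho$-adaptive to the pair $\{\mathcal T(\varepsilon_0),\mathcal T(\varepsilon_1)\}$ satisfies*
$$|A|\ \ge\ V_\rho\prod_{j=1}^d\cosh(v_j/4).$$

This covers every ellipsoid, whatever its orientation, spike dimension and scales.

The choice of the nuclear norm is a second modelling decision. We next remove it too.

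**Theorem 3 (Price of an Unknown Norm).** *Let $\widehat T\succ0$. Let $\mathfrak F_{\rm all}$ consist of the sets $\{T\succeq0:\|T-\widehat T\|\le\varepsilon\}$, over all unitarily invariant norms and all $\varepsilon\ge0$.*

*(a) For every $\rho>0$,*
$$\Pi_\rho(\mathfrak F_{\rm all})\le2(1+\log\kappa)(d+1)^2\,e^{4d^{1/3}}.$$

*(b) If $\gamma_j=\lambda(2-j/d)$ with $\lambda>0$, $\rho>2\lambda d$, and $d$ is large enough, then $\Pi_\rho(\mathfrak F_{\rm all})\ge e^{cd^{1/3}}$.*

For bounded $\kappa$, one region is therefore within an error factor $1+O(d^{-2/3})$ of the nuclear, Frobenius, operator and all other such oracles. The exponent $2/3$ cannot be improved.

**Back to the Sphere.** Fix the representation, the prototypes and the source estimates $\widehat T_c$. For each known class $c$, let $\xi_c$ be its logarithmic map. Let $\bar\pi_c>0$ and $T_c$ be its probability and tangent second moment under the mixture of all domains.

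For a region $A\subseteq\mathbb S^d$, let $R_{\rm FR}(A)$ be the probability that a sample is known and rejected. Let $R_{\rm FA}(A)$ be the probability that it is unknown and accepted.

**Assumption 1 (as in Anonymous, 2026).** There is a constant $C_{\mathcal U}>0$ such that $R_{\rm FA}(A)\le C_{\mathcal U}\,\nu(A)$ for all Borel $A$, where $\nu$ is surface measure.

Given a valid radius $\varepsilon$, the optimal value of AdaSpike's robust bound for class $c$ is
$$B_c(\varepsilon)=\min_{\rho>0}\big[\bar\pi_c\,d\,g_c(\varepsilon)/\rho+C_{\mathcal U}V_\rho\big].$$

**Theorem 4 (Radius-Free OSDG Risk Bound).** *Suppose Assumption 1 holds. For each class, fix $\varepsilon_{0,c}$ with a positive floor; zero is allowed if $\widehat T_c\succ0$. Define $s_c$ and $J_c$ by (2) with $\tau_1\ge\gamma_{c,1}$, and set*
$$A=\bigcup_c\{z:s_c(\xi_c(z))<\rho_c\},\qquad \rho_c=\Big(\frac{2\bar\pi_c\,g_c(\varepsilon_{0,c})}{C_{\mathcal U}\,\omega\,(1+J_c)}\Big)^{2/(d+2)} .$$
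*Then, simultaneously for all radii $\varepsilon_c\ge\max\{\varepsilon_{0,c},\|T_c-\widehat T_c\|_*\}$,*
$$R_{\rm FR}(A)+R_{\rm FA}(A)\le\sum_c\theta_cB_c(\varepsilon_c),\qquad \theta_c=\Big((1+J_c)\frac{g_c(\varepsilon_c)}{g_c(\varepsilon_{0,c})}\Big)^{2/(d+2)} .$$

The region does not depend on $\varepsilon_c$. The bound can therefore be evaluated at the smallest admissible radius, which the learner never observes.

## 3 Method

### 3.1 Per-Sample Spike Dimension

For $0<k<d$ and $\tau\in[\gamma_{k+1},\gamma_k]$,
$$x^\top M_\tau^{-1}x=\Big(\tau^{d-k}\prod_{j\le k}\gamma_j\Big)^{1/d}\Big(\sum_{j\le k}\frac{x_j^2}{\gamma_j}+\frac1\tau\sum_{j>k}x_j^2\Big).$$
This is convex in $\log\tau$, with stationary point
$$\widehat\tau_k(x)=\frac{(d-k)^{-1}\sum_{j>k}x_j^2}{k^{-1}\sum_{j\le k}x_j^2/\gamma_j}.$$
To compute $s(x)$, clip $\widehat\tau_k(x)$ to each nonempty interval $[\gamma_{k+1},\gamma_k]\cap[\tau_0,\tau_1]$ and keep the smallest score. Floors above $\gamma_1$ all give $\|x\|^2$. With prefix sums, this takes $O(d)$ operations once $x$ is in the source eigenbasis.

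### 3.2 Open-Set Inference

A sample is accepted if $s_c(\xi_c(z))<\rho_c$ for some class. It is then labelled by any closed-set classifier. The determinant factor in the score gives all candidate ellipsoids the same volume, so no value of $k$ is favoured merely for being larger.

## 4 Examples

Each example uses $[\tau_0,\tau_1]=[\gamma_d,\gamma_1]$. The lower bounds assume $\rho>d\gamma_1$.

**A Practical Dimension.** Let $d=511$ and $\kappa\le10^6$. Then $J<44.1$ for every spectrum, and $(1+J)^{2/d}<1.016$. In Theorem 4, $\theta_c<1.04$ whenever the shift increases the scale $g_c$ by a factor of at most 100.

**Power-Law Spectra.** Let $\gamma_j\propto j^{-\beta}$ with $\beta>0$ fixed. Then $L=\beta\log d$ and
$$J\sim\beta\sqrt{\frac d{4\pi}}\int_0^1\sqrt{\frac{1-u}u}\,du=\frac\beta4\sqrt{\pi d}.$$
By Theorem 1, the price is $(1+o(1))\frac\beta4\sqrt{\pi d}$. This is an error factor of $1+(1+o(1))\frac{\log d}d$. By Theorem 2, a convex support needs a volume factor of at least $e^{(c_\beta+o(1))d}$, where
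$$c_\beta=\int_0^1\log\cosh\big(\beta(1+\log u)/4\big)\,du>0 .$$

**Two-Level Spectra.** Let half the eigenvalues equal $\kappa\gamma_d$ and half equal $\gamma_d$. The error factor for convex supports is at least $\cosh^2(\frac18\log\kappa)\ge\kappa^{1/4}/4$. For the radius-free support it tends to one as $d\to\infty$ with $\kappa$ fixed. The gap between the two is therefore unbounded.

## 5 Related Work

**Moment-Robust Supports.** The closest work is AdaSpike, from which we take the model, formula (1) and the passage from tangent volume to spherical risk. Ellipsoidal Chebyshev bounds are classical (Marshall & Olkin, 1960; Chen, 2007). Lanckriet et al. (2002) use moment uncertainty for novelty detection. Yue et al. (2024) derive spectral shrinkage from a given divergence and radius. Guarantees that degrade with the size of the perturbation appear in Ben-Tal et al. (2006) and Long et al. (2023). We know of no earlier determination of the volume needed to match all radii, or all norms, at once.

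**Scores and Confidence Sets.** Bolluyt & Comaniciu (2026) select a Mahalanobis rank from the training spectrum, and Guo et al. (2025) adjust the covariance at test time. Gao et al. (2025) learn small-volume confidence sets from samples of the target distribution itself.

**Universal Coding.** The volume ratio of our union is a Shtarkov (1987) integral. The quantity $J$ is the Fisher-length term suggested by Rissanen (1996). Mourtada (2023) studies the geometry of such integrals for Gaussian location models. Bibas et al. (2021) apply normalized maximum likelihood to out-of-distribution detection.

Our upper bound in Theorem 1 follows the path-length idea of Davies (1977) and Naiman (1986). Shtarkov's optimality does not give the lower bound, because it requires pointwise domination of the densities. A moment guarantee gives only an inequality on average.

Cube-root complexity is familiar for monotone classes (Cesa-Bianchi & Lugosi, 2006; Kotłowski et al., 2016). Lemma 4 is a variance analogue of the computation in Gao & Vitale (2001). The affinity argument for Theorem 3(b) is in the style of Haussler & Opper (1997).

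## 6 Conclusion

In the second-moment model, knowing the discrepancy radius improves the false-rejection guarantee by a factor of at most $(1+J)^{2/d}$. For power-law spectra and guarantees below one, $J$ is the exact leading term of the volume price. Large gains from knowing the radius arise when the support is required to be convex. Appendix B lists the limitations.

## A Proofs

### A.1 Preliminaries

Let $p_M$ be the density of $N(0,M)$, and let $G\sim N(0,I_d)$.

**Lemma 1 (Volume of a Union).** *Let $s(x)=\inf_{Q\in\mathcal Q}x^\top Qx$ for a nonempty set $\mathcal Q$ of positive semidefinite matrices. Then*
$$|\{s<\rho\}|=V_\rho\int(2\pi)^{-d/2}e^{-s(x)/2}\,dx .$$

*Proof.* The function $s$ is upper semicontinuous and 2-homogeneous, so $|\{s<u\}|=u^{d/2}|\{s<1\}|$. By the layer-cake formula, the integral is $|\{s<1\}|$ times a constant depending only on $d$. The case $s(x)=\|x\|^2$ shows that this constant is $1/\omega$. ∎

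**Lemma 2 (Inscribed Ellipsoid).** *Let $\mathcal T$ have shape $M$ and scale $g$. If $\mathrm{FR}(A,\mathcal T)\le dg/\rho<1$, there is $Q\succeq0$ with*
$$\operatorname{tr}(QM)\le d\qquad\text{and}\qquad\{x:x^\top Qx<\rho\}\subseteq A .$$

*Proof.* If $A=\mathbb R^d$, take $Q=0$. Otherwise put $\alpha=dg/\rho$ and
$$K=\operatorname{conv}\{xx^\top:x\notin A\}+\{N:N\succeq0\}.$$

Suppose $T^\star/\beta\in K$ for some $\beta\in(\alpha,1)$. Then some law on $A^c$ has a second moment $W$ with $\beta W\preceq T^\star$. Mix this law, with weight $\beta$, with $N(0,(T^\star-\beta W)/(1-\beta))$. The mixture has second moment $T^\star$ and is rejected with probability at least $\beta>\alpha$, a contradiction.

Hence $T^\star/\alpha=\rho M/d$ is not interior to the convex set $K$. So some symmetric $Q\ne0$ satisfies $\operatorname{tr}(QN)\ge\rho\operatorname{tr}(QM)/d$ for all $N\in K$. Since $K$ is closed under adding positive semidefinite matrices, $Q\succeq0$. Normalize so that $\operatorname{tr}(QM)=d$. Then $x^\top Qx\ge\rho$ for every $x\notin A$. ∎

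We use the two lemmas together. Let $A$ be $\rho$-adaptive to a family whose guarantees are all below one. Choose a matrix $Q$ for each member by Lemma 2, and let $f(x)=(2\pi)^{-d/2}\sup_Qe^{-x^\top Qx/2}$. Shapes have determinant one, so each member's pair $(M,Q)$ satisfies
$$\int f\le\frac{|A|}{V_\rho},\qquad \frac{f(x)}{p_M(x)}\ge\exp\frac{x^\top M^{-1}x-x^\top Qx}2,\qquad\operatorname{tr}(QM)\le d. \tag{3}$$

**Lemma 3 (Chi-Square Ratios).** *Let $Y_r\sim\chi_r^2$ and $Y_k\sim\chi_k^2$ be independent, with $r,k\ge1$. Put*
$$U=\log\frac{Y_r/r}{Y_k/k},\quad q=\frac{rk}{r+k},\quad \mu=\frac r{r+k},\quad w=\frac{\mu^{r/2}(1-\mu)^{k/2}}{\mathrm B(r/2,k/2)} .$$
*Then:*

1. *$e^{-1/(6q)}\sqrt{q/4\pi}\le w\le\sqrt{q/4\pi}$.*
2. *$\frac12\mathbb E\,(Y_r-\mu(Y_r+Y_k))_+=w$.*
3. *The density of $U$ at $u$ is at least $we^{-(r+k)u^2/16}$.*
4. *$\Pr(U\ge\eta)\le2e^{-q\eta^2/24}$ for $0\le\eta\le2$.*

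*Proof.* Item 1 follows from Stirling's formula $\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+\vartheta(a)}$, where $\vartheta$ is decreasing and $0<\vartheta(a)<1/(12a)$.

The ratio $y=Y_r/(Y_r+Y_k)$ has the $\mathrm{Beta}(r/2,k/2)$ law and is independent of $Y_r+Y_k$. Item 2 follows by integrating over $[\mu,1]$ the identity
$$\frac{d}{dy}\big[y^{r/2}(1-y)^{k/2}\big]=\frac{r+k}2(\mu-y)\,y^{r/2-1}(1-y)^{k/2-1}.$$

The density of $U$ is $y^{r/2}(1-y)^{k/2}/\mathrm B(r/2,k/2)$ at $y=re^u/(k+re^u)$. It equals $w$ at $u=0$. Its logarithm has derivative zero there, and second derivative $-\frac{r+k}2y(1-y)\ge-\frac{r+k}8$ everywhere. This gives item 3.

For $0\le a\le1$, Chernoff's bound gives
$$\Pr(\pm\log(Y_r/r)\ge a)\le e^{-r(e^{\pm a}-1\mp a)/2}\le e^{-ra^2/6}.$$
Apply this to $Y_r$ and $Y_k$ with $a=\eta/2$, and use $r,k\ge q$. This gives item 4. ∎

### A.2 Proof of Proposition 1

First-order optimality of $\log\det$ at $T^\star$ gives $\operatorname{tr}((T^\star)^{-1}T)\le d$ on $\mathcal T$. Equivalently, $\operatorname{tr}(M^{-1}T)\le dg$. Markov's inequality gives the guarantee.

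Conversely, the matrix in Lemma 2 has $\det Q\le1$ by the AM–GM inequality. Its ellipsoid therefore has volume at least $V_\rho$. ∎

By AM–GM, the condition $\operatorname{tr}((T^\star)^{-1}T)\le d$ on $\mathcal T$ is also sufficient for a positive definite $T^\star\in\mathcal T$ to maximize the determinant. This verifies (1), since on the nuclear ball
$$\operatorname{tr}((T^\star)^{-1}T)\le\sum_j\frac{\gamma_j}{\max\{\gamma_j,\tau\}}+\frac\varepsilon\tau=d .$$

### A.3 Proof of Theorem 1

Write $t=\log\tau$ and $p_t=p_{M_\tau}$.

**(A) Upper bound.** The set $\{s<\rho\}$ contains every oracle ellipsoid, so it is adaptive. If $\tau_1\ge\gamma_1$, this includes all larger radii, whose shape is $I$.

By Lemma 1, the volume ratio is $\int\max_tp_t$. Since $t\mapsto p_t(x)$ is continuous and piecewise smooth,
$$\int\max_tp_t\le1+\int_{\log\tau_0}^{\log\tau_1}\mathbb E_{p_t}(\partial_t\log p_t)_+\,dt .$$
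Let $k=k(\tau)$ and $r=d-k$. Away from the eigenvalues, $\partial_t\log(M_\tau)_{jj}=\mathbf 1\{j>k\}-r/d$. At $X=M_\tau^{1/2}G$ this gives
$$\partial_t\log p_t(X)=\frac12\Big(\sum_{j>k}G_j^2-\frac rd\|G\|^2\Big).$$
This vanishes if $kr=0$. Otherwise, by items 1 and 2 of Lemma 3, its positive part has mean at most $\sqrt{kr/(4\pi d)}$. This proves (a).

**(B) Disjoint cells.** Let $A$ be adaptive, and take $f$ from (3). We construct disjoint sets such that conditioning $p_t$ on its set barely changes its second moment.

Put $n=\lceil d^{1/3}\rceil$, $\ell=L/n$, and $t_i=\log\tau_0+i\ell$. For the window $[t_{i-1},t_i]$ define
$$H_i=\{j:\gamma_j>e^{t_i}\},\qquad B_i=\{j:\gamma_j\le e^{t_{i-1}}\}.$$
Let their sizes be $k_i$ and $r_i$, and let $q_i=k_ir_i/(k_i+r_i)$, with $0/0=0$.

Put $\Lambda=10\log d$ and call the window *good* if $q_i\ge6\Lambda$. For a good window, set $\eta_i=\sqrt{24\Lambda/q_i}\le2$ and
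$$R_i(x)=\log\frac{r_i^{-1}\sum_{B_i}x_j^2}{k_i^{-1}\sum_{H_i}x_j^2/\gamma_j},\qquad U_i=\log\frac{r_i^{-1}\sum_{B_i}G_j^2}{k_i^{-1}\sum_{H_i}G_j^2}.$$
If $t$ lies in the good window $i$ and $X=M_\tau^{1/2}G$, then (1) gives
$$R_i(X)=t+U_i,\qquad R_l(X)\le t_{l-1}+U_l\quad\text{for good }l>i. \tag{4}$$

Let $h=d^{-2}$. In each good window, pack $(t_{i-1}+\eta_i,\,t_i)$ with as many disjoint open intervals of length $h$ as possible. To an interval with centre $t$, assign the cell
$$D_t=\{x:\ |R_i(x)-t|<h/2,\ \ R_l(x)<t_{l-1}+\eta_l\text{ for all good }l>i\}.$$
Cells in one window are separated by $R_i$. Cells in windows $i<l$ are separated by $R_l$. So all cells are disjoint.

**(C) Mass of one cell.** Fix a centre $t$ in window $i$, with its pair $(M_\tau,Q)$ from (3). Define the events
$$E=\{|U_i|<h/2\},\qquad F=\bigcup_{l\text{ good}}\{U_l\ge\eta_l\}.$$
By (4), $X\in D_t$ on $E\setminus F$. By item 4 of Lemma 3, $\Pr(F)\le2nd^{-10}$. By (3) and $e^y\ge1+y$,
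$$\frac{f(X)}{p_t(X)}\ge W:=1+\tfrac12\big(\|G\|^2-X^\top QX\big).$$
Since $Q\succeq0$, we have $W\le1+\|G\|^2/2$, and the latter has $L^2$ norm at most $2d$. Cauchy–Schwarz and $n\le d$ now give
$$\int_{D_t}f\ \ge\ \mathbb E[W\mathbf 1_{E\setminus F}]\ \ge\ \mathbb E[W\mathbf 1_E]-3d^{-7/2}. \tag{5}$$

Let $\Sigma=\mathbb E[GG^\top\mid E]$. The event $E$ is invariant under scaling of $G$, so $\operatorname{tr}\Sigma=d$. By symmetry and independence, $\Sigma$ is diagonal, constant on $B_i$, constant on $H_i$, and equal to one elsewhere.

The two constants have weighted average one. By the definition of $E$, their ratio lies in $[e^{-h/2},e^{h/2}]$. Hence $\Sigma\preceq(1+h)I$, and
$$\mathbb E[W\mid E]\ge1+\tfrac12\big(d-(1+h)\operatorname{tr}(QM_\tau)\big)\ge1-\frac1{2d}.$$
By items 1 and 3 of Lemma 3,
$$\Pr(E)\ge h\sqrt{q_i/4\pi}\,\exp\Big(-\frac1{6q_i}-\frac{dh^2}{64}\Big).$$
A good window has $40\le q_i\le d/4$. Substituting the last two bounds in (5) therefore yields
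$$\int_{D_t}f\ge h\big(\sqrt{q_i/4\pi}-1\big).$$

**(D) Summation.** The intervals in a good window have total length between $\ell-\eta_i-h$ and $\ell$. Also $\eta_i\sqrt{q_i/4\pi}\le\sqrt{2\Lambda}$. The window thus contributes to $\int f$ at least
$$\ell\sqrt{q_i/4\pi}-(1+\ell)(1+\sqrt{2\Lambda}).$$
For a window that is not good, this expression is negative. We may therefore sum it over all windows.

Let $n_i=d-k_i-r_i$, so that $\sum_in_i\le d$. The function $kr/(k+r)$ is 1-Lipschitz in each argument. Hence $k(\tau)(d-k(\tau))/d\le q_i+n_i$ throughout window $i$. It follows that
$$J-\sum_i\ell\sqrt{q_i/4\pi}\ \le\ \ell\sum_i\sqrt{n_i}\ \le\ \ell\sqrt{nd}\ \le\ Ld^{1/3}.$$
Altogether,
$$\frac{|A|}{V_\rho}\ge\int f\ge J-Ld^{1/3}-(n+L)\big(1+\sqrt{20\log d}\big).$$
This proves (b). ∎

### A.4 Proof of Theorem 2

Assume $|A|<\infty$, and write $M_i=M_{\tau_i}$ for $i=0,1$. Lemma 2 gives matrices $Q_0,Q_1$. They are positive definite because their ellipsoids have finite volume. Put $N=\frac12(Q_0^{-1}+Q_1^{-1})$.

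The support function of $A$ in direction $u$ is at least
$$\max_i\sqrt{\rho\,u^\top Q_i^{-1}u}\ \ge\ \sqrt{\rho\,u^\top Nu}.$$
By convexity, the closure of $A$ contains $\{x:x^\top N^{-1}x\le\rho\}$. So $|A|\ge V_\rho\det(N)^{1/2}$.

Cauchy–Schwarz for the trace inner product gives
$$\operatorname{tr}(N^{-1/2}M_i^{1/2})\le\sqrt{\operatorname{tr}(N^{-1}Q_i^{-1})\operatorname{tr}(Q_iM_i)}\le\sqrt{d\operatorname{tr}(N^{-1}Q_i^{-1})}.$$
Average over $i$ and use concavity of the square root. With $S=\frac12(M_0^{1/2}+M_1^{1/2})$, this gives $\operatorname{tr}(N^{-1/2}S)\le d$. By AM–GM, $\det(N)^{1/2}\ge\det S$.

Finally, $M_0$ and $M_1$ are diagonal with determinant one, so $\det S=\prod_j\cosh(v_j/4)$. ∎

### A.5 Proof of Theorem 3

**Lemma 4 (Monotone Variances).** *Let $Z_n=\int_{\mathbb R^n}\sup_up_{\operatorname{diag}(u)}(x)\,dx$, where the supremum is over $4\ge u_1\ge\dots\ge u_n\ge1/4$, and let $Z_0=1$. Then $Z_n\le(n+1)e^{2.4n^{1/3}}$.*

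*Proof.* A maximizing $u$ has a first block equal to $4$ and a last block equal to $1/4$, either of which may be empty. Between them are $b\ge0$ constant blocks, of lengths $n_1,\dots,n_b$, with strictly decreasing interior values.

Perturbing an interior block shows that its value is the mean of $x_j^2$ over it. Raising a prefix of the block is feasible, so no prefix has a larger mean.

We bound the integral for each block pattern. The two end blocks contribute at most one each. On an interior block of length $m$, use polar coordinates.

- The prefix condition holds on a fraction $1/m$ of the sphere, because almost surely exactly one cyclic shift satisfies it (Spitzer, 1956).
- Per unit of the logarithm of the block value, the radial integral is $(m/2e)^{m/2}/\Gamma(m/2)\le\sqrt{m/4\pi}$.

The ordered logarithms range over a set of volume $(\log16)^b/b!$. The first block has at most $n+1$ possible lengths. Comparison with a Dirichlet integral gives
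$$\sum_{n_1+\dots+n_b\le n}\ \prod_in_i^{-1/2}\le\frac{(\pi n)^{b/2}}{\Gamma(b/2+1)}.$$
With $z=2\sqrt n\log2$, we obtain for every $y>0$
$$Z_n\le(n+1)\sum_{b\ge0}\frac{z^b}{b!\,\Gamma(b/2+1)}\le(n+1)\,e^{y+z/\sqrt y},$$
where we used $\Gamma(a+1)\ge y^ae^{-y}$. Take $y=(z/2)^{2/3}$. The exponent becomes $3(\log2)^{2/3}n^{1/3}\le2.4n^{1/3}$. ∎

**(A) Structure of the oracle shapes.** Fix a norm and a radius. The ball is invariant under conjugation by diagonal sign matrices. By uniqueness, $T^\star=\operatorname{diag}(a)$ is diagonal.

Put $\delta=a-\gamma$. Replacing each $\delta_j$ by $|\delta_j|$ preserves the norm, so maximality forces $\delta\ge0$.

For $i<j$, a small move toward the vector with $\delta_i$ and $\delta_j$ exchanged stays in the ball. First-order optimality gives $(\delta_j-\delta_i)(a_i-a_j)\ge0$. The two factors sum to $\gamma_i-\gamma_j\ge0$, so both are nonnegative.

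Thus $a_j$ is nonincreasing, while $\delta_j$ and $a_j/\gamma_j$ are nondecreasing. Moreover,
$$\max\{\gamma_j,a_d\}\le a_j\le\gamma_j+\delta_d\le2\max\{\gamma_j,a_d\}.$$

**(B) Upper bound.** Let $\tau$ be the largest number of the form $2^l\gamma_d$, with integer $l\ge0$, that is at most $a_d$. The ratios $a_j/\max\{\gamma_j,\tau\}$ lie in $[1,4]$. They are nondecreasing for $j\le k(\tau)$ and nonincreasing for $j>k(\tau)$.

After normalizing determinants, the oracle shape is $M_\tau\operatorname{diag}(u)$. Here $u\in[1/4,4]^d$ has the same two monotone pieces.

All $\tau\ge\gamma_1$ give the same pair $(M_\tau,k(\tau))$, so at most $2(1+\log\kappa)$ pairs occur. The union of all oracle ellipsoids is adaptive. By Lemma 1 and a linear change of variables for each pair, its volume ratio is at most
$$2(1+\log\kappa)\max_kZ_kZ_{d-k}.$$
Lemma 4 and $k^{1/3}+(d-k)^{1/3}\le2^{2/3}d^{1/3}$ prove (a).

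**(C) Many different oracles.** By scaling, take $\lambda=1$. Put $n=2\lceil d^{2/3}\rceil$ and $b=\lfloor d/2n\rfloor$. For $\sigma\in\{\pm1\}^b$ define
$$\psi_\sigma\big((i-1)n+l\big)=\sigma_i\min\{l,n-l\}\qquad(1\le i\le b,\ 1\le l\le n),$$
and let $\psi_\sigma=0$ elsewhere. This function is 1-Lipschitz. Set
$$a_j^\sigma=2-\frac{j-\psi_\sigma(j)}{2d},\qquad\delta_j=a_j^\sigma-\gamma_j=\frac{j+\psi_\sigma(j)}{2d}.$$
Then $a^\sigma\in[1,2]^d$ is nonincreasing, and $\delta\ge0$ is nondecreasing.

Let $\varsigma_1(\Delta)\le\dots\le\varsigma_d(\Delta)$ be the singular values of $\Delta$, and define
$$\|\Delta\|_\sigma=\sum_j\varsigma_j(\Delta)/a_j^\sigma .$$
This is a nonnegative combination of Ky Fan norms, hence a unitarily invariant norm. Its ball of radius $\varepsilon=\sum_j\delta_j/a_j^\sigma$ contains $\operatorname{diag}(a^\sigma)$. On that ball, von Neumann's trace inequality gives
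$$\operatorname{tr}(\operatorname{diag}(a^\sigma)^{-1}T)\le\sum_j\gamma_j/a_j^\sigma+\varepsilon=d .$$
So $T^\star=\operatorname{diag}(a^\sigma)$. Its scale is at most $2<\rho/d$, and (3) applies to these $2^b$ balls.

**(D) Lower bound.** Let $p_\sigma$ be the Gaussian density of the corresponding shape. By (3) and Jensen's inequality, $\int\sqrt{fp_\sigma}\ge1$ for each $\sigma$. Average over $\sigma$ and apply Cauchy–Schwarz. For independent uniform $\sigma,\sigma'$,
$$1\le\frac{|A|}{V_\rho}\;\mathbb E_{\sigma,\sigma'}\int\sqrt{p_\sigma p_{\sigma'}}. \tag{6}$$

Let $y_j=\log(a_j^\sigma/a_j^{\sigma'})$, with average $\bar y$. Then $|y_j-\bar y|\le2$. Since $\log\cosh u\ge u^2/4$ for $|u|\le1$,
$$\int\sqrt{p_\sigma p_{\sigma'}}=\prod_j\cosh\Big(\frac{y_j-\bar y}2\Big)^{-1/2}\le\exp\Big(-\frac1{32}\sum_j(y_j-\bar y)^2\Big).$$
At most $d/2$ of the $y_j$ are nonzero, so $\sum_j(y_j-\bar y)^2\ge\frac12\sum_jy_j^2$.

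On a block where $\sigma_i\ne\sigma_i'$, we have $|y_j|\ge\min\{l,n-l\}/(2d)$. That block contributes at least $n^3/(48d^2)\ge1/6$ to $\sum_jy_j^2$.

The expectation in (6) is therefore at most $\big((1+e^{-1/384})/2\big)^b$. Since $b\ge d^{1/3}/5$ for large $d$, this proves (b). ∎

### A.6 Proof of Theorem 4

Since $T_c\in\mathcal T_c(\varepsilon_c)$, Theorem 1(a) gives
$$R_{\rm FR}(A)\le\sum_c\bar\pi_c\,d\,g_c(\varepsilon_c)/\rho_c .$$
The exponential map of the sphere has Jacobian $(\sin\|x\|/\|x\|)^{d-1}\le1$. Assumption 1 and Theorem 1(a) therefore give
$$R_{\rm FA}(A)\le\sum_cC_{\mathcal U}(1+J_c)V_{\rho_c}.$$

The minimum defining $B_c(\varepsilon_c)$ is attained at
$$\rho_c^\star=\big(2\bar\pi_c\,g_c(\varepsilon_c)/(C_{\mathcal U}\omega)\big)^{2/(d+2)}=\theta_c\rho_c .$$
For class $c$, our false-rejection term is $\theta_c$ times the first term of $B_c(\varepsilon_c)$. Our false-acceptance term is $(1+J_c)\theta_c^{-d/2}$ times the second. This factor is at most $\theta_c$, because $g_c$ is nondecreasing and so $\theta_c^{(d+2)/2}\ge1+J_c$. ∎

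## B Limitations

The upper bounds transfer to the sphere. The lower bounds are proved only for tangent volume and worst-case distributions on $\mathbb R^d$, the relaxation that AdaSpike optimizes.

Theorem 1 identifies the leading constant only when $J$ dominates $d^{1/3}(L+\sqrt{\log d})$. The constants in the exponent of Theorem 3 do not match.

We compare worst-case guarantees for a fixed representation and report no experiments. Source discrepancies may still help to learn the representation or to predict the direction of a shift.
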